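# CROSSING CURVES WITHOUT TANGENTS: A √2 − 1/2 THRESHOLD FOR RESOLVING INTERSECTIONS OF PLANAR FRACTIONAL BROWNIAN GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods for clustering intersecting manifolds usually continue a branch through an intersection by following its tangent. We ask how much regularity this task requires. We study two independent fractional Brownian graphs with a common Hurst index $H$ and amplitude, placed around arbitrary $C^2$ mean curves and sampled without noise in equal proportions. These curves have no tangents. Call their crossings *resolvable* if the true pair can almost surely be told apart from every pair obtained by reconnecting finitely many crossings. In the plane, we prove that crossings are resolvable if and only if $H\ge\sqrt2-\frac12\approx0.914$. Below this value no clustering method is consistent, even if it is given the entire union of the curves. For known $H\ge0.97$, a linear-time algorithm attains polynomially small misclassification error. In $\mathbb R^D$ the threshold for resolving crossings is $\sqrt{2/(D-1)}-\frac12$, and in $\mathbb R^3$ this also determines exactly when consistent clustering is possible. Consistency in the plane for $\sqrt2-\frac12\le H<0.97$ remains open.

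## 1 INTRODUCTION

Four half-branches leave a point at which two curves meet. Continuity allows them to be joined in more than one way, and a wrong choice can mislabel a fixed fraction of the data. Existing guarantees make this choice by comparing tangent directions or angles (Arias-Castro et al., 2017; Garcia Trillos et al., 2023; Chen et al., 2025).

Anonymous (2026) separates two parts of the task: attaching a local branch representation to each observation, and recovering the partition from these representations. That work proves conditional recovery for two orthogonal segments. It also shows that a particular affinity graph can fail even with exact tangents. We consider the question that comes before any choice of graph: which property of the curves makes their continuation identifiable?

For the Gaussian curves studied here, the relevant property is the mutual information between the increments on the two sides of a crossing. At resolution $1/N$, a planar fractional Brownian graph carries about $\frac12(H-\frac12)^2\log N$ nats of this information. About $N^{1-H}$ cells contain a crossing, and any of them could hide a wrong continuation. The two exponents balance when
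$$\tfrac12\left(H-\tfrac12\right)^2=1-H,\qquad\text{that is,}\qquad H=\sqrt2-\tfrac12 .$$
We prove that this balance is exact.

For two independent fractional Brownian graphs as in Section 3, our contributions are:

- An exact threshold for resolving crossings in every ambient dimension, including the critical value.
- An impossibility theorem for all clustering methods below the threshold. It applies to the orthogonal cross perturbed by fractional Brownian motions of arbitrarily small fixed amplitude.
- A linear-time algorithm that consistently clusters nowhere differentiable planar curves when $H\ge0.97$ is known. It needs no angle condition or oracle representation.

In the plane, consistent clustering therefore needs a Hurst index above $0.914$, but it does not need differentiability. We do not prove consistency throughout the resolvable range. Section 5 describes the remaining obstacle.

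## 2 RELATED WORK

**Geometric multi-manifold clustering.** Arias-Castro et al. (2017) resolve intersections of $C^2$ manifolds that meet at a positive angle. Garcia Trillos et al. (2023) and Chen & Li (2026) prove spectral convergence for angle-constrained graphs. Chen et al. (2025) use dihedral angles between simplices. These analyses, like that of Anonymous (2026), require tangent spaces.

**Crossing regression curves.** Huang et al. (2013) identify mixtures of regression curves under differentiability and transversality. Aragam & Yang (2023) dispense with derivatives by assuming distinct mixing weights and countably many intersections. Neither set of assumptions holds here. Our model is a noiseless overlapping mixture of Gaussian processes (Lázaro-Gredilla et al., 2012).

**Signs and exceptional times.** In the plane, the problem amounts to recovering a process from its absolute value. For Brownian motion this is impossible by the reflection principle. For the two-parameter Brownian sheet it is possible up to a global sign, by Walsh's appendix to Dalang & Mountford (2003). We know of no earlier answer for fractional Brownian motion with $H\ne\frac12$.

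Our lower bound hides a modification at a random location, as in Davis & Monroe (1984) and Arias-Castro et al. (2008). Its proof uses the rooted-measure and truncation ideas of multiplicative chaos (Kahane & Peyrière, 1976; Berestycki, 2017). The exponent comes from the Fisher–Hartwig asymptotics proved by Widom (1973). The divergence of past–future information under long memory is known (Li, 2006).

## 3 PROBLEM SETUP AND METHOD

Fix $H\in(0,1)$, $\sigma>0$, and $q=D-1\ge1$. The curves are the graphs in $\mathbb R^D$ of
$$f_j(u)=m_j(u)+\sigma\big(\zeta_j+B_j(u)\big),\qquad u\in[0,1],\quad j=1,2. \tag{1}$$
The means $m_j\in C^2([0,1];\mathbb R^q)$ are arbitrary, and the offsets $\zeta_j$ are standard Gaussian vectors. Each coordinate of $B_j$ is a fractional Brownian motion with $\mathbb E(B(u)-B(v))^2=|u-v|^{2H}$. All these random objects are independent. Write $\Pi$ for the law of $F=(f_1,f_2)$, and put $X=f_1-f_2$. The choice $m_1(u)=-m_2(u)=u-\frac12$ gives a perturbed orthogonal cross.

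We observe $x_i=(u_i,f_{y_i}(u_i))$ for $i\le n$. The $u_i$ are uniform on $[0,1]$ and the $y_i$ are uniform on $\{1,2\}$, independently of each other and of $F$. The loss $\operatorname{err}(\widehat y,y)$ is the misclassified fraction, minimized over the two label permutations. Expectations include the randomness of $F$.

### 3.1 Splices and resolvable crossings

Suppose that $f_1(t)=f_2(t)$ for some $t\in(0,1)$. The *splice* at $t$ exchanges the two curves on $[t,1]$. It preserves continuity and the union of the graphs, and it replaces $X$ by $-X$ after $t$.

**Definition 3.1.** Crossings are *resolvable* if there is a Borel set $\mathcal S$ with $\Pi(\mathcal S)=1$ such that splicing a member of $\mathcal S$ at a nonempty finite set of meeting times never produces a member of $\mathcal S$.

In that case the true pair is almost surely determined by any finitely spliced version of it. This holds even if the splice times are unknown and were chosen after inspecting the curves.

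### 3.2 A sign test in place of a tangent

Let $U$ be a vector of increments of $X$ to the left of a cell, and let $V$ be a vector of increments to its right. Let $p$ be their joint Gaussian density when $m_1=m_2=0$. Define
$$\Lambda(u,v)=\log p(u,v)-\log p(u,-v). \tag{2}$$
This is a bilinear form whose sign does not depend on $\sigma$. A positive value favors the proposed continuation. A splice inside the cell negates it.

### 3.3 Bisection tests and labels

Let $D=2$, and put
$$k=\lfloor(\log_2n)/5\rfloor,\qquad k_0=\lfloor k/100\rfloor,\qquad H'=H-10^{-4}.$$
Dyadic intervals of length $2^{-k}$ are *cells*. Those of length $2^{-k_0}$ are *coarse intervals*.

At each cell endpoint $g$, record the largest and smallest heights among the observations with $|u_i-g|\le n^{-1/2}$, using zero if there are none. Their difference $G(g)$ estimates $|X(g)|$. A cell $[a,b]$ is a *candidate* if $G(a)\le10k2^{-kH'}$.

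Each cell is reached from its coarse interval by repeated bisection. Let $U$ and $V$ collect the increments over the halves discarded on its left and right, respectively. Write $\Lambda_{\rm cell}$ for the corresponding test (2), and set it to zero if either vector is empty.

An assignment of signs $s(g)\in\{\pm1\}$ to the cell endpoints in a coarse interval is *admissible* if:

1. the two ends of every non-candidate cell have the same sign;
2. for every candidate cell, $\Lambda_{\rm cell}$ is positive when evaluated on the values $s(g)G(g)$.

**Algorithm 1** Clustering by bisection tests

**Require:** the observations and $H$

1. Compute $G$ and mark the candidate cells.
2. In each coarse interval, find an admissible assignment and record the product of its two end signs. If none exists, return constant labels.
3. Starting with $+1$ at $0$, use these products to give a sign to every coarse endpoint.
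4. At each coarse endpoint, assign the larger recorded height to curve 1 if the sign is $+1$, and to curve 2 otherwise. Assign the smaller height to the other curve.
5. **return** for each observation the curve with the closer height at the nearest coarse endpoint.

Step 2 is solved recursively. For each choice of end signs, try both signs at the midpoint and solve the two halves separately. This is valid because the constraint at a cell involves only the endpoints of that cell and of its ancestors. The recursion evaluates $O(4^k)=O(n^{2/5})$ constraints, each at a cost polynomial in $k$. The algorithm therefore uses $O(n)$ arithmetic operations.

## 4 RECOVERABLE REGIMES AND THE CRITICAL ROUGHNESS

Put
$$H_D=\sqrt{\frac{2}{D-1}}-\frac12,\qquad\text{so that}\qquad H\ge H_D\iff q\left(H+\tfrac12\right)^2\ge2 .$$
Complete proofs appear in Appendix A.

### 4.1 The exact threshold for crossings

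**Theorem 4.1** (Resolution threshold). *In model (1), crossings are resolvable if and only if $H\ge H_D$. More precisely:*

*(a) If $H\ge H_D$, there is a Borel set of $\Pi$-probability one with the following property. For any two members, with differences $X$ and $X'$, there are no $t\in(0,1)$, $r>0$ and $\epsilon\in\{\pm1\}$ such that $X'=\epsilon X$ on $[t-r,t]$ and $X'=-\epsilon X$ on $[t,t+r]$.*

*(b) If $H<H_D$, there are a random pair $F$ and a random meeting time $\tau\in[\frac13,\frac23]$ such that both $F$ and its splice at $\tau$ have laws absolutely continuous with respect to $\Pi$.*

Thus $H_2=\sqrt2-\frac12$ and $H_3=\frac12$. For $D\ge9$, crossings are resolvable at every $H\in(0,1)$.

At a prescribed location, the sign test has vanishing error for every $H\ne\frac12$ (Lemmas A.2 and A.5). For these $H$, the failure in part (b) comes from exceptional crossings. We construct one by deleting all interactions across a random time from the precision matrix of a discrete fractional process. The resulting law is exactly invariant under a splice. Below $H_D$, averaging over the time makes the deletion impossible to detect with certainty.

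### 4.2 The entire union can be insufficient

**Theorem 4.2** (Impossibility). *In model (1) with $H<H_D$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat y}\ \mathbb E\operatorname{err}(\widehat y,y)>0 .$$
*The infimum may include estimators that know $H,\sigma,m_1,m_2$ and the entire union of the two graphs.*

The positive constant depends on the model parameters. The obstruction applies to every choice of local representation, affinity and rounding rule.

### 4.3 A consistency theorem without tangents

**Theorem 4.3** (Recovery). *In model (1) with $D=2$ and $0.97\le H<1$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}(\widehat y,y)\le Cn^{-c}.$$
*Here $c>0$ is absolute and $C$ depends on the model parameters.*

Theorem 4.1(a) does not imply this, because a false decomposition could switch branches on a Cantor set. Bisection handles all switching patterns at once. If a proposed sign is right at one end of an interval and wrong at the other, the same holds for one of its halves. On the endpoints of the resulting nested intervals, the proposal looks exactly like a single splice. Using only these endpoints loses information, and our estimate of what remains gives the constant $0.97$.

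### 4.4 Space curves and Matérn mixtures

**Corollary 4.4** (A dichotomy in $\mathbb R^3$). *In model (1) with $D=3$, consistent clustering is possible if and only if $H\ge\frac12$. Equivalently, it is possible if and only if the curves are almost surely disjoint.*

**Corollary 4.5** (Matérn curves). *Replace the coordinates of $\sigma(\zeta_j+B_j)$ in (1) by independent stationary Matérn processes of smoothness $H$, with a common variance and length scale. Then Theorems 4.1 and 4.2 and Corollary 4.4 remain valid. Algorithm 1 remains consistent for $D=2$ and $0.97\le H<1$.*

## 5 DISCUSSION AND CONCLUSION

Dependence across a crossing can replace a tangent, provided that it accumulates across scales faster than the crossings multiply. For fractional Brownian graphs this comparison gives an exact threshold strictly below differentiability.

The results concern two graphs over a known axis, with equal weights, equal roughness and no observation noise. The exponent in Theorem 4.3 is small and is not claimed to be optimal.

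For planar curves with $\sqrt2-\frac12\le H<0.97$, we exclude every competing decomposition that has an isolated switch. We do not exclude those that switch on a perfect set. We conjecture that they can also be excluded, which would make $\sqrt2-\frac12$ the exact threshold for consistent planar clustering.

## REFERENCES

Anonymous. Intersection-aware tangent decomposition for manifold clustering. Submitted to ICLR 2027, 2026.

B. Aragam and R. Yang. Uniform consistency in nonparametric mixture models. *Annals of Statistics*, 51, 2023.

E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

E. Arias-Castro, G. Lerman, and T. Zhang. Spectral clustering based on local PCA. *Journal of Machine Learning Research*, 18(9), 2017.

N. Berestycki. An elementary approach to Gaussian multiplicative chaos. *Electronic Communications in Probability*, 22, 2017.

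H. Chen and C. Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892, 2026.

H. Chen, A. Little, and A. Narayan. Robust multi-manifold clustering via simplex paths. arXiv:2507.10710, 2025.

R. C. Dalang and T. Mountford. Non-independence of excursions of the Brownian sheet and of additive Brownian motion. *Transactions of the AMS*, 355:967–985, 2003.

B. Davis and I. Monroe. Randomly started signals with white noise. *Annals of Probability*, 12, 1984.

N. Garcia Trillos, P. He, and C. Li. Large sample spectral analysis of graph-based multi-manifold clustering. *Journal of Machine Learning Research*, 24(143), 2023.

M. Huang, R. Li, and S. Wang. Nonparametric mixture of regression models. *Journal of the American Statistical Association*, 108, 2013.

J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 22, 1976.

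M. Lázaro-Gredilla, S. Van Vaerenbergh, and N. Lawrence. Overlapping mixtures of Gaussian processes for the data association problem. *Pattern Recognition*, 45, 2012.

L. M. Li. Some notes on mutual information between past and future. *Journal of Time Series Analysis*, 27, 2006.

B. Mandelbrot and J. Van Ness. Fractional Brownian motions, fractional noises and applications. *SIAM Review*, 10, 1968.

H. Widom. Toeplitz determinants with singular generating functions. *American Journal of Mathematics*, 95:333–383, 1973.

## A TECHNICAL PROOFS AND AUXILIARY RESULTS

### A.1 Notation and standard facts

Put $\alpha=H+\frac12\in(\frac12,\frac32)$. Constants $C$ may depend on the model parameters. For a symbol $\varphi$ on the circle, let $\Delta_\ell(\varphi)$ be the determinant of the $\ell\times\ell$ Toeplitz matrix of its Fourier coefficients, with $\Delta_0=1$.

**Widom's theorem** (1973). *Let $\varphi(\theta)=|1-e^{i\theta}|^{2\beta}w(\theta)$, where $\beta>-\frac12$ and $w$ is positive and periodic with a Hölder continuous derivative. Then there is a constant $E>0$ such that*
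$$\Delta_\ell(\varphi)\sim E\,\ell^{\beta^2}\exp\Big(\frac{\ell}{2\pi}\int_0^{2\pi}\log w\Big). \tag{3}$$

We also use *Gaussian comparison*: enlarging the covariance of a centered Gaussian element cannot decrease the expectation of a convex function. This follows by adding an independent Gaussian element and applying Jensen's inequality.

Let $R(u)=\Gamma(\alpha)^{-1}\int_0^u(u-v)^{\alpha-1}\,dW(v)$ be the Riemann–Liouville process.

**Lemma A.1** (Equivalent laws). *For a constant $c_H>0$, the laws of $\zeta+B$ and $c_HR(1+\cdot)$ on $C[0,1]$ are equivalent. Shifting either process by a $C^2$ function gives an equivalent law.*

*Proof.* The Cameron–Martin space of $R$ on $[0,2]$ is $I^\alpha(L^2)$, where $I^\alpha$ is fractional integration. A $C^2$ function on $[1,2]$ extends to a $C^2$ function $g$ that vanishes near $0$, and $g=I^\alpha(I^{2-\alpha}g'')$. Hence $C^2$ shifts preserve the null sets of $R(1+\cdot)$. By Fubini's theorem, so do independent random $C^2$ shifts.

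The representation of Mandelbrot & Van Ness (1968) gives $B=c_H(R+S)$, with $S$ independent of $R$ and smooth on $(0,\infty)$. So $\zeta+B(1+\cdot)$ and $c_HR(1+\cdot)$ have equivalent laws. Finally, $B(1+\cdot)-B(1)$ is a fractional Brownian motion. Conditionally on it, $\zeta+B(1)$ is a nondegenerate Gaussian variable. Thus $\zeta+B(1+\cdot)$ and $\zeta+B$ have equivalent laws. □

In particular, the null sets of $\Pi$ do not depend on $m_1,m_2$.

**Lemma A.2** (The sign test). *Let $(U,V)$ be a nondegenerate centered Gaussian vector with density $p$, covariance $\Sigma$, canonical correlations $\rho_i$ and mutual information $\mathcal I$. Then*
$$p=e^{-\mathcal I}e^{\Lambda/2}\,\bar p,$$
*where $\bar p$ is a centered Gaussian density with covariance at most $2\Sigma$. Under $\bar p$, the statistic $\Lambda$ has the law of $2\sum_i\rho_i\xi_i\xi_i'$, where the $\xi_i,\xi_i'$ are independent standard Gaussians. Moreover, $\mathbb P(\Lambda\le1)\le e^{1/2-\mathcal I}$.*

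*Proof.* Let $\bar p$ be proportional to $\sqrt{p(u,v)p(u,-v)}=pe^{-\Lambda/2}$. Its precision is the average of $\Sigma^{-1}$ and another positive matrix, so it is at least $\Sigma^{-1}/2$.

In canonical coordinates, a pair with correlation $\rho$ contributes $2\rho uv/(1-\rho^2)$ to $\Lambda$. Under $\bar p$, its two coordinates are independent with variance $1-\rho^2$. It contributes a factor $\sqrt{1-\rho^2}$ to $\int pe^{-\Lambda/2}$, and the product of these factors is $e^{-\mathcal I}$. The last claim is Markov's inequality for $e^{-\Lambda/2}$. □

### A.2 An undetectable splice below the threshold

Assume throughout this subsection that $\gamma:=q\alpha^2/2<1$.

Write $(1-z)^\alpha=\sum_{j\ge0}\pi_jz^j$ and $(1-z)^{-\alpha}=\sum_{j\ge0}\psi_jz^j$, so that $\psi_j\sim j^{\alpha-1}/\Gamma(\alpha)$. Let $K$ be the Toeplitz matrix with symbol $|1-e^{i\theta}|^{2\alpha}$. Its entries satisfy
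$$K_j=\frac{(-1)^j\,\Gamma(2\alpha+1)}{\Gamma(\alpha+1+j)\Gamma(\alpha+1-j)},\qquad |K_j|\le C(1+|j|)^{-1-2\alpha}.$$
For finitely supported $v$, we have $v^\top Kv=\|\pi*v\|_2^2$. By (3), the finite sections of $K$ have determinants
$$\Delta_\ell\asymp(\ell+1)^{\alpha^2}. \tag{4}$$

**Lemma A.3** (Hardy inequality). *If $v$ is finitely supported in $\{1,2,\dots\}$, then $\sum_jj^{-2\alpha}v_j^2\le Cv^\top Kv$.*

*Proof.* Since $v=\psi*(\pi*v)$, it suffices to bound the matrix $(j^{-\alpha}\psi_{j-i})_{1\le i\le j}$ on $\ell^2$. Schur's test applies, because
$$j^{-\alpha}\sum_{i\le j}\psi_{j-i}\,i^{-1/2}\le Cj^{-1/2},\qquad \sum_{j\ge i}\psi_{j-i}\,j^{-\alpha-1/2}\le Ci^{-1/2}.\qquad\square$$

Let $P_N$ be the law of $z=(z_1,\dots,z_{3N})\in(\mathbb R^q)^{3N}$ with density proportional to $\exp(-\frac12\sum_{i,j}K_{i-j}\langle z_i,z_j\rangle)$. Put $T=\mathbb Z\cap[4N/3,5N/3]$, with $N\ge3$.

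For $t\in T$, define $P_{N,t}$ by deleting all terms that couple an index $i\le t$ to an index $j>t$. Under $P_{N,t}$ the two blocks are independent and centered. This law is therefore invariant under negating the second block. Its density with respect to $P_N$ is
$$M_t=\Big(\frac{\Delta_t\Delta_{3N-t}}{\Delta_{3N}}\Big)^{q/2}\exp\Big(\sum_{i\le t<j}K_{j-i}\langle z_i,z_j\rangle\Big). \tag{5}$$
Let $Q_N=|T|^{-1}\sum_{t\in T}P_{N,t}$. It has density $Z=|T|^{-1}\sum_{s\in T}M_s$ with respect to $P_N$.

**Proposition A.4** (Hiding the cut). *We have $\omega(\lambda):=\sup_NQ_N(Z>\lambda)\to0$ as $\lambda\to\infty$.*

*Proof.* We show that $Z$ is tight under $P_{N,t}$, uniformly in $N$ and $t$. Write $\mathbb E_t$ for the corresponding expectation. By reflection, it suffices to treat the terms with $s\ge t$. Put
$$h_j=\sum_{i\le t}K_{j-i}z_i,\qquad J_s=\sum_{j>s}\langle h_j,z_j\rangle,\qquad L(s)=1+\log\frac{3N}{s-t+1}.$$

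*An exact first moment.* After $J_s$ is subtracted, the exponent in $M_s$ contains only pairs with $t<i\le s<j$. These terms cut the second block at $s$. The Gaussian integral gives
$$\mathbb E_t\exp\Big(\sum_{t<i\le s<j}K_{j-i}\langle z_i,z_j\rangle\Big)=\Big(\frac{\Delta_{3N-t}}{\Delta_{s-t}\Delta_{3N-s}}\Big)^{q/2}.$$
Hence, by (4) and (5),
$$\mathbb E_t\big[M_se^{-J_s}\big]=\Big(\frac{\Delta_s\Delta_{3N-t}}{\Delta_{3N}\Delta_{s-t}}\Big)^{q/2}\le C\Big(\frac N{s-t+1}\Big)^{\gamma}. \tag{6}$$

*The subtracted terms are small.* Apply Lemma A.3 on each side of the cut and invert the resulting matrix inequalities. In each of the $q$ coordinates, the covariances of the two blocks are at most $C\operatorname{diag}((t+1-i)^{2\alpha})$ and $C\operatorname{diag}((j-t)^{2\alpha})$, respectively. The first bound gives, for $j>t$,
$$\mathbb E_t\|h_j\|^2\le C\sum_{m\ge1}m^{2\alpha}(j-t+m)^{-2-4\alpha}\le C(j-t)^{-1-2\alpha}.$$

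Condition on the first block. The function $\max_{s'\ge s}J_{s'}^2$ is convex in the second block. By Gaussian comparison, we may replace that block by independent vectors of covariance $C(j-t)^{2\alpha}I_q$. Doob's inequality then yields
$$\mathbb E_t\max_{s'\ge s}J_{s'}^2\le C\sum_{s<j\le3N}\frac1{j-t}\le CL(s).$$
Fix $0<\varepsilon<1-\gamma$. Group the indices according to $2^m\le L(s)<2^{m+1}$ and apply Chebyshev's inequality:
$$P_{N,t}\big(J_s>A+\varepsilon L(s)\text{ for some }s\ge t\big)\le\sum_{m\ge0}\frac{C2^m}{(A+\varepsilon2^m)^2}. \tag{7}$$
The right side tends to zero as $A\to\infty$.

*Conclusion.* Outside the event in (7),
$$\frac1{|T|}\sum_{s\in T,\,s\ge t}M_s\le\frac{e^A}{|T|}\sum_{s\in T,\,s\ge t}e^{\varepsilon L(s)}M_se^{-J_s}.$$
By (6), the right side has expectation at most
$$Ce^AN^{-1}\sum_{m\le N}(N/m)^{\gamma+\varepsilon}\le Ce^A .$$
Choose $A$ large, and then apply Markov's inequality. □

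**Proof of Theorem 4.1(b).** We first compare $P_N$ with a process whose scaling limit is explicit. In each coordinate, the marginal of $(z_1,\dots,z_{2N})$ under $P_N$ has precision equal to a Schur complement $\widetilde K$. Its determinant is $\Delta_{3N}/\Delta_N$. Minimizing over extensions $\widetilde v$ of $v$ to $3N$ entries gives
$$v^\top\widetilde Kv=\min_{\widetilde v}\|\pi*\widetilde v\|_2^2\ge\sum_{j\le2N}(\pi*v)_j^2 .$$

Let $R_N$ be the law of $(\psi*\xi)_{j\le2N}$, where $\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors. In each coordinate its precision form is the right side above, which has determinant one. Comparing densities, the marginal of $P_N$ is at most $(\Delta_{3N}/\Delta_N)^{q/2}R_N\le CR_N$. Therefore every measurable function $0\le\Phi\le1$ of the first $2N$ entries satisfies
$$\mathbb E_{Q_N}\Phi\le C\lambda\,\mathbb E_{R_N}\Phi+\omega(\lambda)\qquad(\lambda>0). \tag{8}$$

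Map $z$ to the piecewise linear path with value $N^{-H}z_{N+j}$ at $j/N$, for $0\le j\le N$. Under $R_N$, these Gaussian paths converge weakly to $q$ independent copies of $R(1+\cdot)$. Indeed, their covariances converge as Riemann sums. Tightness follows from
$$\sum_{j<l}\psi_j^2+\sum_{j\ge0}(\psi_{j+l}-\psi_j)^2\le Cl^{2H},$$
which uses $|\psi_{j+1}-\psi_j|\le C(j+1)^{\alpha-2}$ and $\frac12<\alpha<\frac32$.

Now draw $t$ uniformly from $T$ and $z$ from $P_{N,t}$. Obtain $z'$ by negating the entries after $t$. Both $z$ and $z'$ have law $Q_N$, so their paths are tight by (8). Along a subsequence, the two paths and $t/N-1$ converge jointly in law to some $(X,X',\tau)$.

In the limit, $\tau\in[\frac13,\frac23]$, $X'=X$ before $\tau$, and $X'=-X$ after $\tau$. Continuity forces $X(\tau)=0$.

Inequality (8) passes to the limit for continuous $\Phi$. It extends to indicators of closed sets by monotone approximation, and then to Borel sets by inner regularity. A null set for $R(1+\cdot)$ thus has probability at most $\omega(\lambda)$ under $X$ and under $X'$, for every $\lambda$. So both laws are absolutely continuous with respect to that of $R(1+\cdot)$.

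Multiply both paths by $\sqrt2\,\sigma c_H$. By Lemma A.1, their laws are now absolutely continuous with respect to that of $f_1-f_2$. Under $\Pi$, the sum $f_1+f_2$ is independent of the difference. Take an independent $Y$ with the law of that sum, and put
$$F=\tfrac12(Y+X,\,Y-X),\qquad F'=\tfrac12(Y+X',\,Y-X').$$
Both laws are absolutely continuous with respect to $\Pi$, and $F'$ is the splice of $F$ at $\tau$. Every set of full $\Pi$-measure contains both pairs almost surely. Hence crossings are not resolvable. □

**Proof of Theorem 4.2.** Suppose that some estimators have risk tending to zero along a subsequence. Their conditional risks given the curves then tend to zero in $\Pi$-probability. By absolute continuity and boundedness, their risks also tend to zero when the curves are drawn as $F$ or as $F'$ above.

Use the same $u_i$ for both pairs. Let $y_i'=y_i$ when $u_i\le\tau$, and $y_i'=3-y_i$ otherwise. Conditionally on $(F,F',\tau)$ and the $u_i$, both label sequences are independent and uniform. The observations and the unions of the graphs are identical in the two experiments, so an estimator returns the same $\widehat y$ in both. However,
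$$\operatorname{err}(\widehat y,y)+\operatorname{err}(\widehat y,y')\ge\operatorname{err}(y,y')\longrightarrow\min\{\tau,1-\tau\}\ge\tfrac13$$
almost surely. This is a contradiction. □

### A.3 Resolving all crossings at and above the threshold

By Lemma A.1 and scaling, we may take $X=\zeta+B$. Divide $[0,1]$ into $N$ equal cells. For a given cell, let $U$ and $V$ be the increments over the $\ell$ cells immediately to its left and right. The increment over the cell itself is omitted.

**Lemma A.5** (Information across a cell). *We have $e^{-\mathcal I(U;V)}\le C\ell^{-q(H-1/2)^2/2}$. If $H\ne\frac12$, then also $\mathbb E_{\bar p}\,e^{-|\Lambda|}\to0$ as $\ell\to\infty$.*

*Proof.* By self-similarity, take cells of unit length. In each coordinate, the increments have spectral density
$$\varphi(\theta)=C|1-e^{i\theta}|^2\sum_{m\in\mathbb Z}|\theta+2\pi m|^{-1-2H}=|1-e^{i\theta}|^{1-2H}w(\theta).$$
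The function $w$ is positive, and it is smooth away from zero. Near zero it is a smooth function plus $|\theta|^{1+2H}$ times a smooth function. So (3) applies with $\beta=\frac12-H$.

Let $v_\ell$ be the conditional variance of the omitted increment given the others. Kolmogorov's interpolation formula gives $v_\ell\ge(\frac1{2\pi}\int1/\varphi)^{-1}>0$. In one coordinate,
$$e^{-2\mathcal I}=\frac{\Delta_{2\ell+1}(\varphi)}{v_\ell\,\Delta_\ell(\varphi)^2}\le C\ell^{-(H-1/2)^2}.$$
Information adds over the $q$ coordinates, which proves the first claim.

The sum $\sum_i\rho_i^2$ is the squared Hilbert–Schmidt norm of the product of the projections onto the spans of $U$ and $V$. It cannot increase when these spans are restricted. Fix $M$, and keep only the normalized increments over the nearest $b,b^2,\dots,b^M$ cells on each side. As $b\to\infty$, increments of different lengths become uncorrelated. The correlation between the left and right increments of equal length tends to $2^{2H-1}-1\ne0$. Hence
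$$\liminf_{\ell\to\infty}\sum_i\rho_i^2\ge M(2^{2H-1}-1)^2\quad\text{for every }M .$$
Since $|\rho_i|\le1$, it follows that $\sum_i\rho_i^2\xi_i^2\to\infty$ in probability. By Lemma A.2, under $\bar p$ the statistic $\Lambda$ is conditionally Gaussian with four times this variance. This proves the second claim. □

**Proof of Theorem 4.1(a).** If $H=\frac12$, then $H\ge H_D$ forces $q\ge2$. Brownian motion in these dimensions almost surely avoids the origin, and the claim follows.

Now let $H\ne\frac12$. Fix a dyadic radius $r$. For large dyadic $N$, put $\ell=rN$ and consider the cells whose two windows lie in $[0,1]$. Call such a cell *bad* if it contains a zero of $X$ and $\Lambda(U,V)\le0$.

Let $O$ be the diameter of the range of $B$ on the cell. Given $B$, the cell contains a zero with probability at most $CO^q$, because $\zeta$ has a bounded density.

Extend $\bar p$ to a law on paths by retaining the original conditional law of $B$ given $(U,V)$. This Gaussian law has at most twice the original covariance. Gaussian comparison gives $\mathbb E_{\bar p}O^{2q}\le CN^{-2qH}$. By Lemma A.2 and the Cauchy–Schwarz inequality,
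$$\mathbb P(\text{the cell is bad})\le Ce^{-\mathcal I}\,\mathbb E_{\bar p}\big[O^qe^{\Lambda/2}\mathbf 1_{\{\Lambda\le0\}}\big]\le Ce^{-\mathcal I}N^{-qH}\big(\mathbb E_{\bar p}e^{-|\Lambda|}\big)^{1/2}.$$
Since $H+\frac12(H-\frac12)^2=\frac12\alpha^2$, Lemma A.5 gives
$$\mathbb P(\text{some cell is bad})=o\big(N^{1-q\alpha^2/2}\big).$$
This tends to zero whenever $q\alpha^2\ge2$, including the case of equality.

For each dyadic $r$, choose a deterministic subsequence of $N$ along which these probabilities are summable. Let $\mathcal S$ be the event that, for every $r$, there are eventually no bad cells along the chosen subsequence. By the Borel–Cantelli lemma, $\mathcal S$ has probability one.

Suppose that two members of $\mathcal S$ were related near $t$ as in the statement. Then $X(t)=X'(t)=0$. Take a sufficiently small dyadic radius, a large $N$ in its subsequence, and a cell containing $t$. The statistics of $X$ and $X'$ at this cell are negatives of each other. So the cell is bad for at least one of them, which is a contradiction. Any nonempty finite set of splices produces such a point $t$, so crossings are resolvable. □

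### A.4 Bisection and consistency

Let $D=2$ and $\delta=1-H\in(0,0.03]$. Until the last step, take $m_1=m_2=0$.

Fix a cell $[a_k,b_k]$, with ancestors $[a_j,b_j]$ of length $2^{-j}$ for $k_0\le j\le k$. Call level $j$ a *turn* if the next two bisections retain opposite sides. At a turn, the cell lies in the middle half of $[a_j,b_j]$.

Scan the levels $k_0,\dots,k-9$ in increasing order. Select the first turn, and then each turn that is at least $15$ levels after the last one selected. Let $\nu$ be the number of selected turns.

**Lemma A.6** (Information along a bisection). *The vectors $U,V$ of Section 3.3 satisfy $e^{-\mathcal I(U;V)}\le2^{-\nu/2}$.*

*Proof.* At the $i$th selected level $j$, put $r_i=a_k-a_j$ and $r_i'=b_j-b_k$. Let $Z_i$ and $Z_i'$ be the increments of $X$ over $[a_j,a_k]$ and $[b_k,b_j]$, normalized to unit variance. They are functions of $U$ and $V$, respectively. Write $\varrho_i$ for their correlation and $h$ for differential entropy. Then
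$$\mathcal I(U;V)\ge h(Z)-\sum_ih(Z_i\mid Z_i')=\frac12\log\frac{\det\operatorname{Cov}(Z)}{\prod_i(1-\varrho_i^2)}. \tag{9}$$

*The denominator.* Rescale $[a_j,b_j]$ to unit length. The cell then has length $g\le2^{-9}$. The two side lengths satisfy $r,r'\ge\frac14$ and $r+r'=1-g$. By Jensen's inequality,
$$\varrho_i=\frac{H(2H-1)}{(rr')^H}\int_0^r\!\!\int_0^{r'}(u+v+g)^{-2\delta}\,dv\,du\ \ge\ (1-\delta)(1-2\delta)\Big(\frac{4rr'}{(1+g)^2}\Big)^{\delta}.$$
The last fraction is at least $(\frac34-g)/(1+g)^2>0.745>e^{-0.3}$. Hence $\varrho_i\ge1-3.3\delta$, and $1-\varrho_i^2\le6.6\delta$.

*The numerator.* At a turn, $r_i\in[\frac14,\frac34]\,2^{-j}$. Thus $r_{i+1}/r_i\le3\cdot2^{-15}<10^{-4}$. For $i<i'$ and $x=r_{i'}/r_i$, Taylor's formula gives
$$\mathbb EZ_iZ_{i'}=\frac{1+x^{2H}-(1-x)^{2H}}{2x^H}=Hx^\delta+e(x),$$
where, for some $\vartheta\in(0,1)$,
$$e(x)=\tfrac12x^{2-H}\big[x^{-2\delta}-H(2H-1)(1-\vartheta x)^{-2\delta}\big].$$
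Use $H(2H-1)\ge1-3\delta$ and $x^{-2\delta}-1\le2\delta x^{-2\delta}\log(1/x)$. For $x\le10^{-4}$, these give
$$0\le e(x)\le\delta x^H\big(\log(1/x)+\tfrac32\big)\le\delta\sqrt x .$$

Let $\Omega$ be the symmetric matrix with entries $(r_{i'}/r_i)^\delta$ for $i\le i'$. The matrix $\operatorname{Cov}(Z)-H\Omega$ has diagonal entries $\delta$. Its absolute off-diagonal row sums are at most $2\delta\sum_{m\ge1}10^{-2m}<\delta$, so it is positive semidefinite. Since $\Omega$ is the correlation matrix of a Gaussian Markov chain,
$$\det\operatorname{Cov}(Z)\ge H^\nu\prod_{i<\nu}\big(1-(r_{i+1}/r_i)^{2\delta}\big)\ge\big[H(1-10^{-8\delta})\big]^\nu .$$

The ratio $(1-\delta)(1-10^{-8\delta})/(6.6\delta)$ decreases in $\delta$ and exceeds $2.07$ at $\delta=0.03$. Substitution in (9) proves the lemma. □

**Lemma A.7** (Summing over cells). $\ \sum_{\rm cells}e^{-\mathcal I(U;V)}\le C\,2^{\,k-0.031(k-k_0)}$.

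*Proof.* For a uniformly chosen cell, the turn indicators are independent fair bits. Let $w_\ell$ be the expectation of $2^{-\nu/2}$ when $\ell$ levels are scanned, with $w_\ell=1$ for $\ell\le0$. Conditioning on the first indicator gives
$$w_\ell=\tfrac12w_{\ell-1}+2^{-3/2}w_{\ell-15}.$$
For $\theta=2^{0.031}$, we have $\theta/2<0.511$ and $2^{-3/2}\theta^{15}<0.4881$. Their sum is less than one, so $w_\ell\le\theta^{-\ell}$ by induction. Take $\ell=k-k_0-8$ and apply Lemma A.6. □

**Proof of Theorem 4.3.** Let $\mathcal E$ be the event that both curves have $H'$-Hölder seminorm at most $k$, and that both are sampled within $n^{-1/2}$ of every cell endpoint. Fernique's theorem and a union bound give
$$\mathbb P(\mathcal E^c)\le Ce^{-k^2/C}+C2^ke^{-\sqrt n/2}.$$

On $\mathcal E$, we have $|G(g)-|X(g)||\le2kn^{-H'/2}$ at every cell endpoint. Consequently, $X$ has no zero in a non-candidate cell. For a candidate cell $[a,b]$, we have $|X(a)|\le12k2^{-kH'}$. Let $s^*$ denote the true signs of $X$ at the cell endpoints.

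*The true signs are admissible.* For $H>\frac12$, the spectral density $\varphi$ is bounded below. The entries of $(U,V)$ are increments over disjoint unions of cells, so their precision matrix has norm at most $C4^k$. There are at most $k$ entries, each bounded by $2k$ on $\mathcal E$. For large $n$, it follows that
$$|\Lambda_{\rm cell}(s^*G)-\Lambda_{\rm cell}(X)|\le C4^kk^3n^{-H'/2}<1 .$$

Thus, on $\mathcal E$, the signs $s^*$ can fail to be admissible only if some cell satisfies both $|X(a)|\le12k2^{-kH'}$ and $\Lambda_{\rm cell}(X)\le1$. Given all the increments, $X(a)$ has a bounded density. By Lemmas A.2 and A.7, such a cell exists with probability at most
$$Ck\,2^{-kH'}\,2^{\,k-0.031(k-k_0)}\le Ck\,2^{(0.0301-0.03069)k}\le C2^{-k/2000}.$$

*Every admissible assignment has the correct end product.* Work on $\mathcal E$, and suppose that $s^*$ is admissible. Let $s$ have the wrong product at the ends of a coarse interval. Then $ss^*$ equals some $\epsilon$ at the left end and $-\epsilon$ at the right end.

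Bisect repeatedly, always retaining the half on whose ends $ss^*$ differs. This leads to a cell such that $ss^*=\epsilon$ at every $a_j$ and $ss^*=-\epsilon$ at every $b_j$.

If this cell is not a candidate, then $s^*$ agrees at its two ends, so $s$ does not. If it is a candidate, bilinearity gives
$$\Lambda_{\rm cell}(sG)=-\Lambda_{\rm cell}(s^*G)<0 .$$
In either case $s$ is inadmissible.

*Labels.* Step 3 therefore recovers all coarse signs up to one global sign. The two heights used for observation $i$ are then within $2k2^{-k_0H'}$ of $f_1(u_i)$ and $f_2(u_i)$, up to a common exchange of names. A wrong label requires $|X(u_i)|\le4k2^{-k_0H'}$, which has probability at most $Ck2^{-k_0H'}$. Together, these bounds give risk at most $Cn^{-2c}$ for an absolute $c>0$.

For general means, Lemma A.1 and the Cameron–Martin theorem show that $\Pi$ has a square-integrable density with respect to the centered law. The loss is at most one, so the Cauchy–Schwarz inequality gives risk at most $Cn^{-c}$. □

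### A.5 Proofs of the main-text corollaries

**Proof of Corollary 4.4.** Suppose that $H<\frac12$. Theorem 4.2 excludes consistency, and Theorem 4.1(b) shows that the curves meet with positive probability.

If $H>\frac12$, the expected number of cells of length $1/N$ that contain a zero of $X$ is $O(N^{1-2H})$. If $H=\frac12$, planar Brownian motion avoids points. In both cases the graphs are almost surely disjoint, compact and connected. The samples become dense in each graph. Deleting the longest edge of the Euclidean minimum spanning tree then eventually gives the true partition. □

**Proof of Corollary 4.5.** All the assertions depend only on the null sets of the law of the curves. It therefore suffices to show that a Matérn process $Z$ on $[0,1]$ has a law equivalent to that of $\sigma(\zeta+B)$ for some $\sigma$.

Normalize its spectral density to $(\kappa^2+\xi^2)^{-\alpha}$. The difference $|\xi|^{-2\alpha}-(\kappa^2+\xi^2)^{-\alpha}$ is nonnegative, and it is $O(|\xi|^{-2\alpha-2})$ at infinity. Hence, for a suitable $\sigma$, the process $\sigma B$ has the law of $Z-Z(0)+Y$. Here $Y$ is independent of $Z$ and has $C^{1,s}$ paths for every $s<H$.

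The Cameron–Martin space of $Z$ is the Sobolev space of order $\alpha<1+H$. Its restriction to $[0,1]$ therefore contains the paths of $Y+\sigma\zeta$. So $Z+Y+\sigma\zeta$ and $Z$ have equivalent laws. Conditionally on $(Z,Y)$, replacing $\sigma\zeta$ by $\sigma\zeta-Z(0)$ also preserves equivalence. The resulting process has the law of $\sigma(\zeta+B)$. □
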